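# Finite-Dimensional Non-collocated Feedback: A Spillover Law for Undamped Structures and a Periodic Stabilizer for a Magnetizable Piezoelectric Beam

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer can stabilize a magnetizable piezoelectric beam whose sensors and actuators sit at opposite ends. The observer is itself a PDE and must be reduced before use. It is proved that no finite-dimensional linear time-invariant controller stabilizes the undamped beam, even asymptotically. The obstruction holds for undamped elastic structures on bounded domains of any dimension, with finitely many actuators and sensors on disjoint compact sets. Every such controller leaves infinitely many eigenvalues in the closed right half-plane. If it creates one damped eigenvalue other than its own poles, it also creates an exponentially growing solution.

For the free–free beam with constant coefficients, time dependence removes the obstruction. Two first-order filters followed by a sinusoidal gain give strong stability, and energy decay $O(t^{-1/3})$ for regular compatible data. The gains must be small and in the ratio of mass density to permeability, and the modulation frequency must be below half the lowest nonzero natural frequency.

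## I. Introduction

A piezoelectric beam turns strain into charge and voltage into force, so one material can serve as both sensor and actuator. When the magnetic field is kept in the model, the beam carries two coupled waves with very different speeds [1]. Neither is damped in the standard model, and feedback has to supply all of the dissipation.

This is easy when each sensor sits at its actuator. When they are apart, the usual remedy is an observer that copies the PDE, followed by a model reduction. This paper asks whether the resulting controller, or any other finite-dimensional linear controller, can stabilize the beam itself.

### A. The PDE Model and Known Results

Let $v=(w,p)^T$ collect the longitudinal displacement and the total charge. For positive constants $\rho,\mu,\alpha_1,\beta,\gamma$, put

$$M=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad A=\begin{bmatrix}\alpha_1+\gamma^2\beta&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix}.$$

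The beam, actuated at $x=L$ and sensed at $x=0$, obeys

$$M\ddot v=Av_{xx},\quad Av_x(0,t)=0,\quad Av_x(L,t)=U(t),\quad y(t)=v(0,t).\tag{1}$$

Its wave speeds $0<c_1\le c_2$ are the square roots of the eigenvalues of $M^{-1}A$.

Two collocated feedbacks stabilize the clamped–free beam exponentially [2]. For (1), Özer, Rasaq and Khalilullah [3] design an infinite-dimensional observer, in the line of the wave equation designs [4], [5]. They propose a finite-difference reduction following [6]. In [3] and [6] the plant is discretized together with the observer. The general theory in [7] also yields infinite-dimensional controllers, and notes that static feedback fails for a string sensed at its far end.

A controller designed for a truncated model may destabilize the neglected modes. This is the spillover described by Balas [8]. Known ways of excluding it use a finite unstable part [9], [10], internal damping [11], or collocation [12]. Gibson's theorem [13] rules out exponential stabilization of undamped systems by compact feedback, but allows strong stabilization.

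For a single string it is a familiar observation that the modal gains alternate in sign, so that eigenvalue perturbation reveals an obstruction. That reasoning needs explicit modes and a spectral gap. The gap is already lost in (1) when $c_1/c_2$ is irrational.

### B. Closed-loop Models Under Consideration

Let $\mathcal O$ be a bounded Lipschitz domain of any dimension. Functions on $\mathcal O$ are complex and may be vector-valued. Assume the following.

* $H=L^2(\mathcal O)$, with the inner product given by a bounded, uniformly positive mass matrix.
* $V$ is a closed subspace of $H^r(\mathcal O)$, for an integer $r\ge1$. It contains $C_c^\infty(\mathcal O)$ and is invariant under multiplication by smooth functions.
* The form $a(v,\varphi)=\sum_{|\mathbf j|,|\mathbf k|\le r}\int a_{\mathbf{jk}}\partial^{\mathbf j}v\cdot\overline{\partial^{\mathbf k}\varphi}$ has $L^\infty$ coefficients and is Hermitian and nonnegative. Moreover, $a(v,v)+\|v\|_H^2$ is equivalent to $\|v\|_{H^r}^2$ on $V$. Its operator is $\mathcal A:V\to V'$.
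* $B:\mathbb C^m\to V'$ and $C:V\to\mathbb C^l$ are bounded. There are **disjoint** compact sets $S_B,S_C\subset\overline{\mathcal O}$ such that $\langle BU,\varphi\rangle=0$ if $\varphi$ vanishes near $S_B$, and $C\varphi=0$ if $\varphi$ vanishes near $S_C$.

The system

$$\ddot v+\mathcal Av=BU,\qquad y=Cv\tag{2}$$

is then called a *non-collocated undamped structure*. The beam (1) is one, with $S_B=\{L\}$ and $S_C=\{0\}$. So are layered beams, membranes, plates and elastic solids with separated actuators and sensors.

A *finite-dimensional linear time-invariant (LTI) controller* is a system

$$Q_1(\partial_t)z=Q_2(\partial_t)y,\qquad U=Q_3(\partial_t)z+Q_4(\partial_t)y,\tag{3}$$

where the $Q_j$ are polynomial matrices and $d:=\det Q_1\not\equiv0$. This includes all state-space controllers driven by $y$ and $\dot y$. The zeros of $d$ are the *poles of the controller*. A number $\lambda$ is a *closed-loop eigenvalue* if (2)–(3) has a nonzero solution $e^{\lambda t}(v,z,U)$ with $v\in V$.

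For the beam (1), we also consider the periodic controller

$$\dot z=-\Omega z+y,\qquad U=\kappa\cos(\Omega t)\,Mz,\qquad z(t)\in\mathbb R^2.\tag{4}$$

### C. Contributions

Theorem 4 shows that no controller (3) stabilizes a non-collocated undamped structure. Unless the loop has an exponentially growing solution, its only damped eigenvalues are poles of the controller. No spectral gap, small gain or knowledge of the modes is assumed. In particular, the reduced observer of [3] cannot stabilize (1) on any mesh.

Theorem 9 shows that (4) strongly stabilizes (1), rigid motions included, if $0<\Omega<\pi c_1/(2L)$ and $\kappa>0$ is small. The controller measures no velocities. Its design needs the exact ratio $\rho/\mu$, but only bounds for the remaining parameters.

Both theorems appear to be new. The first combines perturbation determinants [14] with boundary rigidity of holomorphic maps [15]–[17]. The second uses oscillating gains, as in vibrational control [18], [19], and Hill's method of sidebands.

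## II. Spillover by a Boundary Rigidity Approach

Write $\mathbb C_\pm=\{\pm\operatorname{Re}s>0\}$ and $f^\#(s)=\overline{f(-\bar s)}$. A function of real $\sigma$ is *flat* if it is $O(|\sigma|^{-n})$ at infinity for every $n$.

A function is of *bounded type* in a half-plane if it is a quotient of bounded holomorphic functions there. Its *mean type* in $\mathbb C_\pm$ is $\limsup_{\sigma\to+\infty}\sigma^{-1}\log|f(\pm\sigma)|$. Four classical facts are used; see [20, Chs. 5–6] and [21, Ch. 6].

* **(F1)** If $h$ is holomorphic with $\operatorname{Re}h\ge0$ in $\mathbb C_+$, then $h(\sigma)/\sigma\to h_\infty\in[0,\infty)$ as $\sigma\to+\infty$, and $\operatorname{Re}(h-h_\infty s)\ge0$.
* **(F2)** Let $f$ be holomorphic near $\overline{\mathbb C_+}$, of bounded type and mean type zero, with $|f|=1$ on $i\mathbb R$. Then $|f|\le1$ in $\mathbb C_+$.
* **(F3)** (Krein) An entire function of bounded type in both half-planes has exponential type equal to the larger of its two mean types.
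* **(F4)** An entire function of exponential type zero that is polynomially bounded on a line is a polynomial.

The main result rests on three lemmas. Let $G(s)=C(s^2+\mathcal A)^{-1}B$. This function is even and meromorphic, with poles only on $i\mathbb R$.

**Lemma 1.** *The entries of $G$ are of bounded type in $\mathbb C_\pm$, and $G(\sigma)$ is flat as $\sigma\to\pm\infty$.*

*Proof.* By polarization and eigenfunction expansion, each entry is a linear combination of functions $h(s)=\sum_k|b_k|^2/(s^2+\omega_k^2)$ with $\omega_k$ real. Since $\operatorname{Re}(sh)\ge0$ in $\mathbb C_+$, both $1/(1+sh)$ and $sh/(1+sh)$ are bounded there. Hence $h$ is of bounded type, and evenness covers $\mathbb C_-$.

Let $\sigma\ge1$, $|U|=1$ and $v=(\sigma^2+\mathcal A)^{-1}BU$. Put $\|\varphi\|_\sigma^2=a(\varphi,\varphi)+\sigma^2\|\varphi\|_H^2$. Testing the equation with $v$ gives $\|v\|_\sigma\lesssim1$.

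Let $\chi,\tilde\chi$ be real smooth cutoffs vanishing near $S_B$, with $\tilde\chi=1$ near $\operatorname{supp}\chi$. Testing with $\chi^2v$ gives

$$\|\chi v\|_\sigma^2=a(\chi v,\chi v)-a(v,\chi^2v).$$

The terms with $r$ derivatives on both copies of $v$ cancel. By interpolation,

$$\|\chi v\|_\sigma^2\lesssim\|\tilde\chi v\|_{H^r}\|\tilde\chi v\|_{H^{r-1}}\lesssim\sigma^{-1/r}\|\tilde\chi v\|_\sigma^2 .$$

Apply this $J$ times to nested cutoffs, the innermost equal to $1$ near $S_C$. The result is $|Cv|\lesssim\sigma^{-J/(2r)}$, and $J$ is arbitrary. ∎

The next lemma is a radial form of the rigidity theorems of Burns–Krantz, Chelst and Bolotnikov [15]–[17]. A continued-fraction proof is included for completeness. Unimodular constants count as Blaschke products of degree zero.

**Lemma 2.** *Let $f$ be holomorphic with $|f|\le1$ in $\mathbb C_+$, and let $b$ be a Blaschke product of finite degree $n$. If $f(\sigma)-b(\sigma)=o(\sigma^{-2n-1})$ as $\sigma\to+\infty$, then $f=b$.*

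*Proof.* Normalize $b(\infty)=1$, and put $\phi=(1-f)/(1+f)$ and $\psi=(1-b)/(1+b)$. Both have nonnegative real part. The function $\psi$ is rational of degree $n$, imaginary on $i\mathbb R$, and zero at infinity. Also $\phi-\psi=o(\sigma^{-2n-1})$. We show by induction on $n$ that these properties force $\phi=\psi$.

If $n=0$, then $\psi=0$ and $\phi=o(1/\sigma)$. Unless $\phi\equiv0$, the function $1/\phi$ contradicts (F1).

If $n\ge1$, then (F1) gives

$$1/\psi=h_\infty s+i\theta+\psi_1,\qquad h_\infty>0,\quad\theta\in\mathbb R,$$

where $\psi_1$ has the properties of $\psi$ and degree $n-1$. Since $\phi\sim\psi\sim1/(h_\infty\sigma)$, we have $1/\phi-1/\psi=o(\sigma^{-2n+1})$. By (F1), $\phi_1=1/\phi-h_\infty s-i\theta$ has nonnegative real part. The induction hypothesis gives $\phi_1=\psi_1$. ∎

Define the characteristic function

$$\Delta(s)=\det\begin{bmatrix}Q_1(s)&-Q_2(s)G(s)\\-Q_3(s)&I-Q_4(s)G(s)\end{bmatrix}.$$

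It is meromorphic in $\mathbb C$ and holomorphic off $i\mathbb R$. By Lemma 1 it is of bounded type in $\mathbb C_\pm$, and

$$\Delta(\sigma)/d(\sigma)-1\ \text{ is flat as }\sigma\to\pm\infty.\tag{5}$$

**Lemma 3.** *The closed-loop eigenvalues off $i\mathbb R$ are the zeros of $\Delta$ there. If $\lambda\in\mathbb C$ is not a closed-loop eigenvalue, then $1/\Delta$ is holomorphic at $\lambda$. If in addition $\lambda^2+\mathcal A$ is not injective, then $1/\Delta$ vanishes at $\lambda$.*

*Proof.* Put

$$\mathcal P(s)=\begin{bmatrix}s^2+\mathcal A&0&-B\\-Q_2C&Q_1&0\\-Q_4C&-Q_3&I\end{bmatrix},\qquad\mathcal P_0(s)=\operatorname{diag}(s^2+\mathcal A,I,I).$$

Their difference has finite rank, and $V\subset H$ is compact. Hence $\mathcal P(s)$ is Fredholm of index zero, and it is invertible exactly when $s$ is not a closed-loop eigenvalue.

Where $\mathcal P_0$ is invertible, a Schur complement gives $\det(\mathcal P_0^{-1}\mathcal P)=\Delta$. This proves the first claim. Near a point where $\mathcal P$ is invertible, $1/\Delta=\det(\mathcal P^{-1}\mathcal P_0)$ is holomorphic, and it vanishes wherever $\mathcal P_0$ has a kernel. ∎

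The multiplicity of an eigenvalue $\lambda\notin i\mathbb R$ means the order $\operatorname{ord}_\lambda\Delta$.

**Theorem 4 (Spillover law).** *For every non-collocated undamped structure (2) and every finite-dimensional LTI controller (3), exactly one of the following holds.*

*(a) Each of $\mathbb C_+$ and $\mathbb C_-$ contains infinitely many closed-loop eigenvalues.*

*(b) Infinitely many closed-loop eigenvalues lie on $i\mathbb R$, only finitely many lie off it, and*

$$\operatorname{ord}_\lambda(\Delta/d)=\operatorname{ord}_{-\bar\lambda}(\Delta/d)\quad\text{for all }\lambda.\tag{6}$$

*In both cases some solution has energy that does not tend to zero. If $\mathbb C_+$ contains no eigenvalue, then every eigenvalue in $\mathbb C_-$ is a pole of the controller, of at least the same multiplicity.*

*Proof.* Suppose (a) fails. Since $G$ is even, replacing each $Q_j(s)$ by $Q_j(-s)$ negates the eigenvalues. We may therefore assume that $\mathbb C_+$ contains finitely many. Put

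$$g=\frac\Delta d,\qquad\Theta=\frac{g^\#}{g}=\frac{\Delta^\#d}{\Delta\,d^\#}.$$

The function $\Theta$ is meromorphic in $\mathbb C$ and has modulus one on $i\mathbb R$, so it has no poles there. It has finitely many poles in $\mathbb C_+$. Let $b$ be the Blaschke product with these zeros, counted with multiplicity.

Then $b\Theta$ is holomorphic near $\overline{\mathbb C_+}$ and of bounded type. By (5), $b\Theta-b$ is flat as $\sigma\to+\infty$. Thus the mean type of $b\Theta$ is zero, and $|b\Theta|\le1$ by (F2). Lemma 2 gives $b\Theta=b$, that is,

$$g=g^\#.$$

This proves (6). It follows that $\mathbb C_-$ also contains finitely many eigenvalues.

Suppose that $i\mathbb R$ contains finitely many as well. By Lemma 3, $R/\Delta$ is entire for some polynomial $R\ne0$. It is of bounded type in both half-planes, and by (5) it is asymptotic to $R/d$ at $\pm\infty$. By (F3) and (F4) it is a nonzero polynomial. However, $\lambda^2+\mathcal A$ has a kernel at infinitely many points $\lambda$, and by Lemma 3 the polynomial vanishes at all but finitely many of them. This contradiction proves (b).

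In either case there is an eigenvalue $\lambda\ne0$ with $\operatorname{Re}\lambda\ge0$ and $d(\lambda)\ne0$. Its eigenvector has $v\neq0$, so the energy of $e^{\lambda t}v$ does not decay. For a real system, the same is true of its real or its imaginary part.

Finally, if $\mathbb C_+$ contains no eigenvalue, then (b) holds. For $\lambda\in\mathbb C_-$, (6) gives $\operatorname{ord}_\lambda\Delta=\operatorname{ord}_\lambda d-\operatorname{ord}_{-\bar\lambda}d\le\operatorname{ord}_\lambda d$. ∎

Both alternatives occur. The zero controller gives (b). Nonzero static velocity feedback across a string gives (a), since $\sinh s=k$ has roots on two opposite vertical lines for real $k\ne0$.

## III. Well-posedness of the Periodic Loop

Consider (1) with (4). Expand $v$ and $z$ in a basis of eigenvectors of $M^{-1}A$. The factor $M$ in (4) makes the two components decouple.

In the $j$-th component, use $\Omega t$ as time and $\Omega x/c_j$ as position, and multiply the filter state by $\Omega$. This gives the scalar system

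$$\ddot q=q_{xx}\ \text{ on }(0,\tau),\quad q_x(0,t)=0,\quad q_x(\tau,t)=\epsilon z(t)\cos t,\quad\dot z+z=q(0,t),\tag{7}$$

where

$$\tau=\Omega L/c_j,\qquad\epsilon=\kappa/(c_j\Omega^2).\tag{8}$$

In Sections III and IV, $\tau$ ranges over a compact subset of $(0,\pi/2)$ and $0<\epsilon\le1$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on that set. Constants $K_\epsilon$ may also depend on $\epsilon$. Define

$$\mathcal Lz(t)=\tfrac12\big[(\ddot z+\dot z)(t+\tau)-(\ddot z+\dot z)(t-\tau)\big]-\epsilon z(t)\cos t,\qquad\mathcal N_z(t)=\|z\|_{H^2(t-\tau,t+\tau)}.$$

**Lemma 5.** *(i) Finite-energy solutions of (7) on $t\ge t_0$ correspond bijectively to solutions $z\in H^2_{\rm loc}[t_0-\tau,\infty)$ of $\mathcal Lz=0$ on $t>t_0$. Moreover, $\|(q,\dot q,z)(t)\|_{H^1\times L^2\times\mathbb C}\asymp\mathcal N_z(t)$.*

*(ii) Given compactly supported $f\in L^2$ and an initial segment in $H^2(t_0-\tau,t_0+\tau)$, the equation $\mathcal Lz=f$ has a unique solution on $t>t_0$. It grows at most exponentially, and on bounded intervals it is bounded in $H^2$ by the data.*

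*(iii) If the data of (7) at $t=0$ satisfy $(q_0,q_1)\in H^2\times H^1$, $q_0'(0)=0$ and $q_0'(\tau)=\epsilon z(0)$, then $z\in H^3_{\rm loc}$, with the corresponding bound.*

*Proof.* With $y=\dot z+z$, d'Alembert's formula and the condition at $x=0$ give $q(x,t)=\frac12[y(t+x)+y(t-x)]$. Conversely,

$$y(t\pm x)=q(x,t)\pm\int_0^x\dot q(\xi,t)\,d\xi,$$

and $z$ is recovered from $y$ and the value $z(t)$. The condition at $x=\tau$ is $\mathcal Lz=0$. This proves (i).

The equation $\mathcal Lz=f$ reads

$$\dot y(t+\tau)=\dot y(t-\tau)+2\epsilon z(t)\cos t+2f(t).$$

It determines $\dot y$, and hence $y$ and $z$, on successive intervals of length $\tau$, with the same bound at each step. This proves (ii).

In (iii), the two compatibility conditions say that $\dot y$ has no jump at $0$ or at $\tau$. The recursion then gives $\dot y\in H^1_{\rm loc}$. ∎

## IV. Strong Stability by a Sideband Approach

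The $k$-th mode has the sign $(-1)^k$ between actuator and sensor. A gain of mean zero has no first-order effect on its eigenvalue. At second order the signal crosses the beam twice, and the sign is squared. The following lemmas show that this effect damps every mode and dominates all higher resonances.

Write $\langle s\rangle=1+|s|$ and $h^{[n]}(s)=h(s+in)$. Put

$$P(s)=s(s+1)\sinh(\tau s),\qquad\Gamma=1/P,\qquad\tilde P=P-\tfrac{\epsilon^2}{4}\big(\Gamma^{[1]}+\Gamma^{[-1]}\big).$$

For $k\in\mathbb Z$, let $\omega_k=k\pi/\tau$. Let $D_k$ be the closed disc with center $i\omega_k$ and radius $\delta=\frac14\min\{1,\pi/\tau-2\}$. Then

$$|\Gamma(s)|\lesssim\langle s\rangle^{-2}\quad\text{if }\operatorname{Re}s\ge-\delta\text{ and }s\notin\textstyle\bigcup_kD_k.\tag{9}$$

If $s\in D_k$, the points $s\pm i$ and $s\pm2i$ lie in no disc, so (9) applies to them.

**Lemma 6.** *Let $\epsilon$ be small enough. For $k\ne0$, $\tilde P$ has exactly one zero $\nu_k$ in $D_k$, and*

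$$|\nu_k-i\omega_k|\le\delta/2,\qquad-\operatorname{Re}\nu_k\gtrsim\epsilon^2k^{-6},\qquad|\tilde P(s)|\gtrsim k^2|s-\nu_k|\ \text{ on }D_k.\tag{10}$$

*On $D_0\cap\overline{\mathbb C_+}$ one has $|\tilde P|\gtrsim\epsilon^3$.*

*Proof.* For $k\ne0$ write $P=(s-i\omega_k)p_k$, where $|p_k|\asymp k^2$ on $D_k$. Then

$$\tilde P=p_k\,(s-i\omega_k-\epsilon^2\Psi_k),\qquad\Psi_k=\frac{\Gamma^{[1]}+\Gamma^{[-1]}}{4p_k}=O(k^{-4}).$$

Rouché's theorem gives exactly one zero, at distance $O(\epsilon^2k^{-4})$ from the center. Cauchy's estimate for $\Psi_k'$ then gives

$$\nu_k=i\omega_k+\epsilon^2\Psi_k(i\omega_k)+O(\epsilon^4k^{-8}).$$

At $s=i\omega_k$ we have $\sinh\tau(s\pm i)=\pm(-1)^ki\sin\tau$ and $p_k(s)=(-1)^k\tau s(s+1)$. The two signs $(-1)^k$ cancel:

$$\Psi_k(i\omega_k)=-\frac1{2\tau\sin\tau}\,\frac{2s+1}{s(s+1)(s^2+1)(s^2+2s+2)}\bigg|_{s=i\omega_k}.$$

The identity

$$\operatorname{Im}\frac{1+2i\omega}{(1+i\omega)(2-\omega^2+2i\omega)}=\frac{-5\omega^3}{(1+\omega^2)(4+\omega^4)}$$

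yields

$$\operatorname{Re}\Psi_k(i\omega_k)=-\frac{5\omega_k^2}{2\tau\sin\tau\,(\omega_k^4-1)(\omega_k^4+4)}.$$

Since $|\omega_k|>2$, the bound on $\operatorname{Re}\nu_k$ follows. The last bound in (10) is the maximum principle for $(s-\nu_k)p_k/\tilde P$ on $D_k$.

For $k=0$ write $P=s^2p_0$, where $p_0=\tau(1+s)+O(s^2)$ and $|p_0|\asymp1$ on $D_0$. From

$$P(i)=-(1+i)\sin\tau,\qquad P'(i)/P(i)=\tfrac12-i\big(\tfrac32+\tau\cot\tau\big)$$

we obtain

$$\Gamma^{[1]}+\Gamma^{[-1]}=-\frac{1+(1+\tau\cot\tau)s}{\sin\tau}+O(s^2).$$

Therefore

$$\frac{\tilde P}{p_0}=s^2+\frac{\epsilon^2}{4\tau\sin\tau}\big(1+s\,\tau\cot\tau+O(s^2)\big).$$

By Rouché's theorem there are exactly two zeros in $D_0$. Rescaling $s$ by $\epsilon$ locates them at

$$\nu_\pm=\pm\frac{i\epsilon}{2\sqrt{\tau\sin\tau}}-\frac{\epsilon^2\cot\tau}{8\sin\tau}+O(\epsilon^3).$$

The maximum principle gives $|\tilde P|\gtrsim|s-\nu_+||s-\nu_-|$ on $D_0$. If $\operatorname{Re}s\ge0$, both factors are $\gtrsim\epsilon^2$, and at least one is $\gtrsim\epsilon$. ∎

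Let $f\in L^2(\mathbb R)$ be supported in $[-10,10]$. Let $z=z_f$ be the solution of $\mathcal Lz=f$ on $\mathbb R$ that vanishes for $t\le-10$. For large $\operatorname{Re}s$, the two-sided Laplace transforms satisfy

$$P\hat z=\hat f+\tfrac\epsilon2\big(\hat z^{[1]}+\hat z^{[-1]}\big).\tag{11}$$

Define $\Phi=\Gamma\hat f$ outside the discs. On the discs define

$$\Phi=\frac1{\tilde P}\Big(\hat f+\frac\epsilon2\sum_\pm\Gamma^{[\pm1]}\hat f^{[\pm1]}+\frac{\epsilon^2}4\sum_\pm\Gamma^{[\pm1]}\Gamma^{[\pm2]}\hat f^{[\pm2]}\Big).$$

**Lemma 7.** *For $\epsilon$ small enough, $\hat z$ extends holomorphically to $\mathbb C_+$ and satisfies there*

$$\hat z=\Phi+\tfrac\epsilon2\Gamma\big(\hat z^{[1]}+\hat z^{[-1]}\big)\quad\text{outside the discs},\tag{12}$$

$$\hat z=\Phi+\frac{\epsilon^3}{8\tilde P}\sum_\pm\Gamma^{[\pm1]}\Gamma^{[\pm2]}\big(\hat z^{[\pm1]}+\hat z^{[\pm3]}\big)\quad\text{on the discs},\tag{13}$$

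$$|\hat z(s)|\le K_\epsilon\sum_{n\in\mathbb Z}2^{-|n|}|\Phi(s+in)|.\tag{14}$$

*Proof.* Fix $s\in\mathbb C_+$ and consider, for $Z\in\ell^2(\mathbb Z)$, the system

$$Z_n-\tfrac\epsilon2\Gamma(s+in)(Z_{n+1}+Z_{n-1})=(\Gamma\hat f)(s+in).\tag{15}$$

If $s+in$ lies outside the discs, this is (12) at $s+in$, with $Z_{n+j}$ in place of $\hat z^{[j]}$. If $s+in$ lies in a disc, substitute the equations for $Z_{n\pm1}$ and then those for $Z_{n\pm2}$. The result is (13) in the same notation.

The coefficients of the $Z_{n+j}$ in (12) are $O(\epsilon)$. The same holds in (13) on $D_k$ for $k\ne0$, because $|\tilde P|\gtrsim\epsilon^2k^{-4}$ by (10), while $|\Gamma^{[\pm1]}\Gamma^{[\pm2]}|\lesssim k^{-4}$. On $D_0$ the coefficients are $O(1)$.

At most one index has $s+in\in D_0$. Put $W_n=\sqrt\epsilon\,|Z_n|$ for that index, and $W_n=|Z_n|$ for all others. Then, for every $n$,

$$W_n\le|\Phi(s+in)|+O(\sqrt\epsilon)\sum_{1\le|j|\le3}W_{n+j}.$$

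Multiply by $2^{-|n|}$ and sum. For small $\epsilon$ the last term is absorbed, so

$$\sum_n2^{-|n|}W_n\le2\sum_n2^{-|n|}|\Phi(s+in)|.\tag{16}$$

Taking $f=0$ shows that the operator on the left of (15) is injective. It is the identity plus a compact operator, since $\Gamma(s+in)\to0$. Hence it is invertible, and the solution $Z(s)$ is holomorphic in $\mathbb C_+$.

Uniqueness gives $Z_n(s)=Z_0(s+in)$. For large $\operatorname{Re}s$, the sequence $\hat z(s+in)$ is $O(n^{-2})$ and solves (15) by (11). Thus $Z_0$ extends $\hat z$, and (16) gives (14). ∎

**Lemma 8.** *For $\epsilon$ small enough,*

$$\sup_{t\ge0}\mathcal N_{z_f}(t)\le K_\epsilon\|f\|_{L^2},\qquad\|z_f\|_{H^2(\mathbb R)}\le K_\epsilon\|f\|_{H^3}.\tag{17}$$

*Proof.* For entire $h$, put

$$m_k(h)=\sup\{|h(s)|:\ |\operatorname{Re}s|\le1,\ |\operatorname{Im}s-\omega_k|\le\pi/\tau+1\}.$$

Let $m_k^*=\sum_l2^{-|k-l|}m_l(\hat f)$, so that $m^*_{k\pm1}\le2m_k^*$. The mean value inequality for $|\hat f|^2$, Plancherel's theorem on vertical lines, and Young's inequality give

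$$\sum_k\langle k\rangle^{2r}m_k(\hat f)^2\le\sum_k\langle k\rangle^{2r}(m_k^*)^2\lesssim\|f\|_{H^r}^2,\qquad r=0,3.\tag{18}$$

*Step 1: estimates on segments.* Let $0<\sigma\le\delta/2$. All constants below are independent of $\sigma$. Divide the line $\operatorname{Re}s=\sigma$ into the segments $I_k$ on which $|\operatorname{Im}s-\omega_k|\le\pi/(2\tau)$.

By (9) and Lemma 6, $|\Phi|\le K_\epsilon m_0(\hat f)$ on $I_0$. For $k\ne0$,

$$|\Phi|\lesssim k^{-2}m_k(\hat f)\big(1+|s-\nu_k|^{-1}\big)\quad\text{on }I_k,$$

and

$$\int_{I_k}\frac{|ds|}{|s-\nu_k|}\le K_\epsilon\log(2+|k|),\qquad\int_{I_k}\frac{|ds|}{|s-\nu_k|^2}\le K_\epsilon k^6.\tag{19}$$

Hence $\|\Phi\|_{L^1(I_k)}\le K_\epsilon m_k(\hat f)$ and $\|\Phi\|_{L^2(I_k)}\le K_\epsilon\langle k\rangle m_k(\hat f)$ for all $k$.

The segment $I_k+in$ meets $I_l$ only if $|n|\ge2(|k-l|-1)$. Thus (14) bounds either norm of $\hat z$ on $I_k$ by the sum of the same norms of $\Phi$ on the $I_l$, with weights $K_\epsilon4^{-|k-l|}$. Consequently,

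$$\|\hat z\|_{L^1(I_k)}\le K_\epsilon m_k^*,\qquad\|\hat z\|_{L^2(I_k)}\le K_\epsilon\langle k\rangle m_k^*.\tag{20}$$

*Step 2: inversion.* Let $\varphi\in C_c^\infty(\mathbb R)$, $\psi(s)=\hat\varphi(-s)$ and $j\in\{0,1,2\}$. For large $\sigma$,

$$\int z^{(j)}(t+\xi)\varphi(\xi)\,d\xi=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}e^{st}s^j\psi(s)\hat z(s)\,ds.\tag{21}$$

On every closed vertical strip in $\mathbb C_+$, $\hat z$ is bounded by (14) and $\psi$ decays rapidly. So (21) holds for every $\sigma>0$.

By Plancherel's theorem, (20) and (18), we get $\|e^{-\sigma t}z^{(j)}\|_{L^2}\le K_\epsilon\|f\|_{H^3}$ for $\sigma\le\delta/2$. Letting $\sigma\to0$ proves the second estimate in (17).

*Step 3: the uniform bound.* Let $t\ge0$, let $\varphi$ be supported in $(-\tau,\tau)$, and take $\sigma=\delta/(2+t)$. Then $|e^{st}|\le e$ whenever $\operatorname{Re}s\le\sigma$.

We claim that $I_k$ contributes at most $K_\epsilon m_k(\psi)m_k^*$ to (21). For $k=0$ this follows from (20). For $k\ne0$ we have $|s^j|\lesssim k^2$, and the contribution has three parts.

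* On $I_k\setminus D_k$, (12) gives $k^2|\hat z|\lesssim m_k(\hat f)+|\hat z^{[1]}|+|\hat z^{[-1]}|$. By the $L^1$ bound in (20), its integral is at most $K_\epsilon m_k^*$.

* On the chord $I_k\cap D_k$, (13) and (10) give
$$k^2|\hat z-\Phi|\lesssim k^{-4}|s-\nu_k|^{-1}\sum_{|n|\le3}|\hat z^{[n]}|.$$
By Cauchy–Schwarz, (19) and (20), its integral is at most $K_\epsilon k^{-4}|k|^3|k|\,m_k^*=K_\epsilon m_k^*$.

* It remains to integrate $e^{st}s^j\psi\Phi$ over the chord. This function is meromorphic on $D_k$. Deform the chord to the left arc of $\partial D_k$, crossing only the simple pole $\nu_k$. By (10), both the residue and the arc integral are $\lesssim m_k(\psi)m_k(\hat f)$.

This proves the claim. As in (18), $\sum_km_k(\psi)^2\lesssim\|\varphi\|_{L^2}^2$. Summing over $k$ bounds (21) by $K_\epsilon\|\varphi\|_{L^2}\|f\|_{L^2}$, and duality gives the first estimate in (17). ∎

Let $X=(v,\dot v,z)$ be the state of (1), (4), and put

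$$\mathcal H=(H^1(0,L))^2\times(L^2(0,L))^2\times\mathbb R^2,\qquad\mathcal H_1=(H^2(0,L))^2\times(H^1(0,L))^2\times\mathbb R^2.$$

**Theorem 9.** *Let $\mathcal K$ be a compact set of positive parameters $(\rho,\mu,\alpha_1,\beta,\gamma,L)$, and suppose $0<\Omega<\pi c_1/(2L)$ throughout $\mathcal K$. There is $\kappa_0>0$ such that, for every beam in $\mathcal K$ and every $0<\kappa\le\kappa_0$, the loop (1), (4) is well posed in $\mathcal H$ and has the following properties for some $K>0$.*

*(i) Every solution satisfies $\|X(t)\|_{\mathcal H}\le K\|X(t_0)\|_{\mathcal H}$ for $t\ge t_0$, and $\|X(t)\|_{\mathcal H}\to0$ as $t\to\infty$.*

*(ii) If $X(0)\in\mathcal H_1$, $v_x(0,0)=0$ and $Av_x(L,0)=\kappa Mz(0)$, then*

$$\|X(t)\|_{\mathcal H}^2\le K(1+t)^{-1/3}\|X(0)\|_{\mathcal H_1}^2,\qquad t\ge0.$$

*Proof.* By (8), the values of $\tau$ form a compact subset of $(0,\pi/2)$, and $\epsilon$ is uniformly small when $\kappa_0$ is small. By Lemma 5, it suffices to estimate $\mathcal N_z$ for a solution of $\mathcal Lz=0$ on $t>t_0$. By periodicity, assume $t_0\in[0,2\pi]$.

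Take a smooth $\chi$ that equals $0$ for $t\le t_0-\tau/2$ and $1$ for $t\ge t_0$. Extend $\chi z$ by zero. Then $\chi z=z_f$, where $f=\mathcal L(\chi z)$ is supported in $[t_0-2\tau,t_0+\tau]\subset[-9,9]$ and $\|f\|_{L^2}\lesssim\mathcal N_z(t_0)$. Lemmas 5 and 8 give

$$\mathcal N_z(t)\le K_\epsilon\mathcal N_z(t_0),\qquad t\ge t_0.\tag{22}$$

Next let $F\in H^3$ be supported in $[-10,10]$. Then $\mathcal Lz_F=0$ for $t>10$, so (22) and (17) imply

$$(t-10)\,\mathcal N_{z_F}(t)^2\le K_\epsilon\int_{10}^t\mathcal N_{z_F}(\xi)^2d\xi\le K_\epsilon\|F\|_{H^3}^2.$$

Let $f_h$ be a mollification of $f$ at scale $h\le1$. By linearity, for $t\ge20$,

$$\mathcal N_z(t)\le K_\epsilon\big(\|f-f_h\|_{L^2}+t^{-1/2}\|f_h\|_{H^3}\big).$$

Letting $t\to\infty$ and then $h\to0$ completes (i).

In case (ii), Lemma 5 bounds $\|f\|_{H^1}$ by a multiple of $\|X(0)\|_{\mathcal H_1}$. The right side above is then at most $K_\epsilon(h+t^{-1/2}h^{-2})\|f\|_{H^1}$. Choose $h=t^{-1/6}$. For $t\le20$, use (i). ∎

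A fixed small gain matrix $\operatorname{diag}(k_1,k_2)$, with $k_1,k_2>0$, therefore serves every beam in $\mathcal K$ with $\rho/\mu=k_1/k_2$. For a single wave, as in the electrostatic beam model, there is no ratio condition and the controller has order one.

## V. Consequences for Model Reduction

**Corollary 10.** *No reduction of the observer in [3] to a system of the form (3) strongly stabilizes the undamped beam (1), whatever the mesh, gains and material constants.*

*Proof.* The beam is a non-collocated undamped structure, so Theorem 4 applies. ∎

This covers finite differences, finite elements and modal truncation, with or without numerical viscosity in the observer. It does not contradict uniform stability results such as [6], where a discrete observer controls a discrete plant.

The same argument shows how quickly the order of an LTI controller must grow under mesh refinement. Consider a lumped model with $N$ nodes,

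$$\mathsf M\ddot{\mathsf v}+\mathsf K\mathsf v=\mathsf BU,$$

where $\mathsf M>0$ is block diagonal and $\mathsf K\ge0$ is block tridiagonal. The input acts on the last node, and $y$ is the position of the first. Standard finite differences for (1) have this form.

**Proposition 11.** *A state-space LTI controller, driven by $y$ and $\dot y$, that asymptotically stabilizes this lumped model has order at least $N-1$.*

*Proof.* The Neumann series of $(s^2\mathsf M+\mathsf K)^{-1}$ gives $G(s)=O(s^{-2N})$. The controller's transfer function is $O(s)$. Hence $g=\Delta/d=1+O(s^{1-2N})$.

Suppose the loop is asymptotically stable and the controller has order $n\le N-2$. Then $\Delta$ has no zeros in $\mathbb C_+$, so the Blaschke product $b$ in the proof of Theorem 4 has degree at most $n$. Since $b\Theta-b=o(\sigma^{-2n-1})$, Lemma 2 again gives (6). Thus at most $n$ eigenvalues lie in $\mathbb C_-$, counted with multiplicity. The loop has more than $n$ eigenvalues, which is a contradiction. ∎

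## VI. Conclusion & Future Work

For an undamped structure with finitely many actuators and sensors on disjoint compact sets, raising the order of a finite-dimensional LTI controller never yields stability. For the constant-coefficient beam (1), two states suffice once the gain oscillates, under the conditions of Theorem 9.

The positive result is narrower than the negative one. It uses the exact ratio $\rho/\mu$ to decouple the waves, and no robustness to errors in that ratio is claimed. The proved decay is slow, and its exponent is not claimed to be optimal. Natural next questions are the best rate attainable by finite-dimensional periodic feedback, and whether a similar controller exists for layered or multidimensional structures.
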